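\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\m}{\dot m}
\newcommand{\Q}{\dot Q}
\newcommand{\St}{\dot S}
\newcommand{\Tin}{T_{\mathrm{in}}}
\newcommand{\Ptot}{P^{\mathrm{tot}}}
\newcommand{\Qtot}{\dot Q^{\mathrm{tot}}}
\newcommand{\define}{\coloneqq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Short Proofs of Flow Symmetry and Storage Decomposition\\
in District Heating Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

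\begin{abstract}
\noindent
Global optimization of meshed district heating networks relies on structural
properties of the underlying nonlinear model. A theorem of Pfetsch, Rehlich,
Steinke, and Ulbrich states that corresponding supply and return pipes carry
the same mass flow. This paper proves that theorem in full generality by
subtracting two pipe equations and inspecting the mass balance at a single
pair of nodes. No auxiliary result is needed.

The same authors state that a time decomposition is optimal for networks with
storages. We derive this from one energy balance, provided that the operating
bounds apply to a heating and its storage together. If the bounds apply to
the heating alone, as in the printed model, the statement is false. For that
model we give a four-node counterexample and a sufficient condition for
optimality.
\end{abstract}

\section{Introduction}

A district heating network sends hot water to its consumers through one system
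of pipes and collects the cooled water in a second system laid beside the
first. With cycles and several suppliers, the flow directions are unknown in
advance, and finding a cheapest operation is a nonconvex mixed-integer
problem. Pfetsch, Rehlich, Steinke, and Ulbrich~\cite{PRSU} solve such
problems globally; see also the related thesis~\cite{Reh}. Two structural
results support their method. Their theorem \cite[Theorem~6]{PRSU} equates the
flows in the two pipe systems, which halves the number of pipe flow variables.
Their decomposition result \cite[Corollary~13]{PRSU} separates the operation
of the network from the scheduling of storages.

On trees, the flow equality follows from mass conservation alone, see, e.g.,
\cite{AKPR,HAP}. For meshed networks, the argument in~\cite{PRSU} combines a
lemma on nodal injections, a lemma excluding cyclic flow, and a walk that
reorients arcs until it closes a cycle. Its final step needs a repair, see
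Remark~\ref{rem:gap}. Another route is to show that both pipe systems solve
the same potential-based flow problem and then to prove that this problem has
at most one solution. Such uniqueness theorems go back to Duffin~\cite{Duf}
and to Birkhoff and Diaz~\cite{BD}; see~\cite{PSST} for a survey. They are
proved with a strictly convex energy~\cite{VMC}, with a monotonicity
inequality summed over all arcs~\cite{SRH}, or by comparing two pressure
vectors across a cut~\cite[Lemma~1 and Theorem~1]{Kor}.

This paper gives a local proof of \cite[Theorem~6]{PRSU}. We add the supply
and return heads at each location and examine one location where the sum is
extremal. This is the classical device behind the discrete maximum principle,
and the cut argument of Korelstein~\cite{Kor} is its closest relative among
the proofs above. The simplification comes from applying it directly to the
two-layer network. Suppliers and consumers then drop out, so injections never
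have to be compared. No cycle, energy function, summation over the network,
or connectivity argument is used.

For the decomposition, we replace the four lemmas of \cite[Section~6.3]{PRSU}
by one observation: network states and storage schedules can be combined
freely, and their costs add. The idea of merging a storage into its parallel
heating and splitting it off again is due to~\cite{PRSU}. We do not prove
\cite[Corollary~13]{PRSU} as literally printed, because it fails in that form.
We prove it with the operating bounds placed on the joint output of heating
and storage.

Section~\ref{sec:model} recalls the stationary model, and
Section~\ref{sec:equal} proves the flow equality. Storages are treated in
Section~\ref{sec:storage}, which is independent of Section~\ref{sec:equal}.
Section~\ref{sec:conclusion} closes with an open question.

\section{Model of a Stationary Heating Network}\label{sec:model}

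We use the model of \cite[Sections~2 and~3.2]{PRSU}.

\subsection{Network and Hydraulic Constraints}\label{sec:hydraulic}

A heating network is a finite directed graph $G=(V,A)$. Its nodes come in
pairs $v=\{v^S,v^R\}$ of a supply node and a return node. We call such a pair
a \emph{site}. Pipes also come in pairs: a supply pipe $a^S=(u^S,v^S)$ is
accompanied by the oppositely oriented return pipe $a^R=(v^R,u^R)$, and both
have the same resistance $\zeta_{a^S}=\zeta_{a^R}>0$. Every other arc is a
heating or a demand arc and joins the two nodes of one site.

Let $\m_a\in\mathbb R$ be the mass flow on arc $a$, and let $p_w$ and $z_w$ be
the pressure and height at node $w$. With the density $\rho$ and the
gravitational acceleration $g$, the \emph{head} at $w$ is
$H_w\define p_w+\rho g z_w$. Flow conservation and the pipe law read
\begin{align}
  \sum_{a\in\delta^+(w)}\m_a&=\sum_{a\in\delta^-(w)}\m_a
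    &&\text{for all nodes } w,\label{eq:mass}\\
  H_w-H_{w'}&=\zeta_a\,\m_a|\m_a|
    &&\text{for all pipes } a=(w,w'),\label{eq:pipe}
\end{align}
where $\delta^+(w)$ and $\delta^-(w)$ contain the outgoing and incoming arcs
of $w$.

\subsection{Thermal and Operating Constraints}\label{sec:thermal}

The remaining constraints matter only in Section~\ref{sec:storage}. The
temperature $T_w$ of a node is the flow-weighted mean of the temperatures
arriving there, and water leaves the node at this temperature. The inlet and
outlet temperatures $T^+_a$ and $T^-_a$ of a pipe satisfy
\begin{equation}\label{eq:loss}
  |\m_a|\,T_a^-=|\m_a|\,T_a^+-k_a\,(T_a^+-\tau),
\end{equation}
where $\tau$ is the ambient temperature and $k_a$ is a loss coefficient. A
demand arc $a=(w,w')$ has $\m_a\ge0$, releases water at a fixed temperature
$\underline T$, and requires
\begin{equation}\label{eq:demand}
  c_p\,\m_a\,(T_w-\underline T)=\Q_a^D,\qquad
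  p_w-p_{w'}\ge\underline{\Delta p}.
\end{equation}
Here $c_p$ is the specific heat capacity and $\Q^D_a$ is the given demand.
Pipe flows are bounded, the inlet and outlet temperatures of pipes and demand
arcs are at least $\tau$, and one pressure is fixed. Heating arcs are
described together with storages in Section~\ref{sec:station}.

\section{Equality of Supply and Return Flows}\label{sec:equal}

The following is \cite[Theorem~6]{PRSU}.

\begin{theorem}\label{thm:equal}
  Every solution of \eqref{eq:mass} and \eqref{eq:pipe}, and hence every
  feasible solution of the model, satisfies $\m_{a^S}=\m_{a^R}$ for all pairs
  of corresponding pipes.
\end{theorem}

\begin{proof}
  Give each site $v$ the \emph{level} $\pi_v\define H_{v^S}+H_{v^R}$.
  Subtracting the equations \eqref{eq:pipe} for $a^S=(u^S,v^S)$ and
  $a^R=(v^R,u^R)$ gives
  \begin{equation}\label{eq:level}
    \pi_u-\pi_v=\zeta_{a^S}\big(\m_{a^S}|\m_{a^S}|-\m_{a^R}|\m_{a^R}|\big).
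  \end{equation}
  Together, the two pipes carry the net flow $\m_{a^S}-\m_{a^R}$ from site $u$
  to site $v$. Since $x\mapsto x|x|$ is strictly increasing, \eqref{eq:level}
  shows that every nonzero net flow runs from a higher to a strictly lower
  level.

  Suppose that some net flow is nonzero. Among the sites that send a nonzero
  net flow, choose one of highest level. It receives none, because the sender
  would have a still higher level. All arcs other than pipes stay within a
  site. Thus more water leaves the chosen site than enters it, which
  contradicts \eqref{eq:mass} at its two nodes.
\end{proof}

By \eqref{eq:level}, adjacent sites therefore have equal levels. That is, the
head differences in the return part are opposite to those in the supply part.

\begin{remark}
  The heights of the nodes are arbitrary, and a site may contain any number of
  arcs with flows of either sign, for instance storages. The proof is also
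  unchanged if $\zeta_a x|x|$ is replaced by any strictly increasing function
  of $x$ shared by the two pipes of a pair. Continuity is not required.
\end{remark}

\begin{remark}\label{rem:gap}
  The proof in~\cite{PRSU} arrives at a cycle along which
  $\m_{a^S}>\m_{a^R}$, and then invokes the absence of cyclic flow in each
  part. This alone is no contradiction: on a directed triangle, $(2,2,-1)$
  exceeds $(1,1,-2)$ in every entry, yet neither flow is cyclic. What is needed
  is that the \emph{difference} of the two flows is acyclic, and this follows
  from~\eqref{eq:level}.
\end{remark}

\section{Time Decomposition for Networks with Storages}\label{sec:storage}

We now take one copy of the stationary model for each time step
$t=1,\dots,n$ and couple the copies through a set $A^C$ of storage arcs. The
setting is that of \cite[Assumption~7]{PRSU}.

\begin{assumption}\label{ass}\
  \begin{enumerate}[i),topsep=0.5ex,itemsep=0ex]
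  \item Heatings and storages occur in pairs. Each pair, called a
    \emph{station}, consists of a heating $h$ and a storage $a$, both directed
    from a return node $r$ to a supply node $s$. There is no upper limit on
    the heat that $h$ can generate.
  \item A station is attached to the network by one pipe entering $r$ and one
    pipe leaving $s$. Their common flow $M$ is positive.
  \item All pumps have the same efficiency $\eta$. In each time step, the two
    pumps of a station pay the same electricity price.
  \end{enumerate}
\end{assumption}

We take the positive flow direction in \cite[Assumption~7~iv)]{PRSU} to mean
$M>0$, as the proof of \cite[Lemma~11]{PRSU} implicitly does. We also let the
flow bound $\overline m_a$ of each storage be positive. A storage with
$\overline m_a=0$ is always idle and can be treated as one of capacity zero.

\subsection{Modeling of a Station}\label{sec:station}

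Fix a station and a time step, and omit their indices. Let $\Tin$ be the
outlet temperature of the pipe entering $r$, and let $T_h^-$ be the outlet
temperature of the heating. We label the two temperatures of the storage arc
by position rather than by flow direction: $\theta_r$ belongs to its end at
$r$, and $\theta_s$ to its end at $s$. The pump powers are $P_h$ and $P_a$.
The heat powers of heating and storage are $\Q$ and $\St$; both are negative
when heat is fed into the network. The constraints are
\begin{subequations}\label{eq:station}
\begin{gather}
  \m_h+\m_a=M,\qquad \m_h\ge0,\qquad |\m_a|\le\overline m_a,\qquad
    \St\,\m_a\le0,\label{eq:flow}\\
  P_h=\tfrac1{\eta\rho}(p_s-p_r)\,\m_h,\qquad
    P_a=\tfrac1{\eta\rho}(p_s-p_r)\,\m_a,\label{eq:pump}\\
  \Q=c_p\,\m_h\,(T_r-T_h^-),\qquad
    \St=c_p\,\m_a\,(\theta_r-\theta_s),\label{eq:heat}\\
  M\,\Tin=\m_h T_r+\m_a\theta_r,\qquad
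    M\,T_s=\m_h T_h^-+\m_a\theta_s,\label{eq:mix}\\
  \theta_r=T_r\ \text{ if }\m_a>0,\qquad
    \theta_s=T_s\ \text{ if }\m_a<0.\label{eq:inlet}
\end{gather}
\end{subequations}
These are the station equations of~\cite{PRSU} without the binary direction
variables. Indeed, for $\m_a>0$ the inlet and outlet temperatures of the
storage are $(T_a^+,T_a^-)=(\theta_r,\theta_s)$, and \eqref{eq:mix} states
$T_r=\Tin$ and the mixing rule at $s$. For $\m_a<0$ they are
$(\theta_s,\theta_r)$, and \eqref{eq:mix} states the mixing rule at $r$ and
$T_s=T_h^-$. In both cases $\St=c_p|\m_a|(T_a^+-T_a^-)$. For $\m_a=0$, the
values $\theta_r$ and $\theta_s$ play no role.

We call $\m_h,\m_a,P_h,P_a,\Q,\St,T_r,T_h^-,\theta_r,\theta_s$ the
\emph{internal variables} of the station. All variables of step $t$ that are
internal to no station form the \emph{network state} $x_t$. It includes $M$,
$\Tin$, $T_s$, $p_r$, and $p_s$, so it determines
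\[
  \Ptot\define\tfrac1{\eta\rho}(p_s-p_r)\,M,\qquad
  \Qtot\define c_p\,M\,(\Tin-T_s).
\]

The operating bounds can be imposed on the station as a whole,
\begin{equation}\label{eq:joint}
  \Ptot\ge0,\qquad \Qtot\le0,\qquad T_s\le\overline T_h,
\end{equation}
or on its internal variables,
\begin{equation}\label{eq:internal}
  P_h\ge0,\qquad \Q\le0,\qquad T_h^-\le\overline T_h,\qquad
  T_r,\,T_h^-,\,\theta_r,\,\theta_s\ge\tau.
\end{equation}
For an idle storage, both versions admit the same network states. The coupled
problem in \cite[Section~6.2]{PRSU} is printed with \eqref{eq:internal}.
However, the second stage given there omits \eqref{eq:internal}, and the
merging step \cite[Lemma~9]{PRSU} needs \eqref{eq:joint}. We therefore work
with \eqref{eq:joint} and return to \eqref{eq:internal} in
Section~\ref{sec:bounds}.

\subsection{The Coupled Problem and Its Two Stages}

Let $X_t$ be the set of network states that satisfy the constraints of
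Section~\ref{sec:model} outside the stations, Assumption~\ref{ass}~ii), and
\eqref{eq:joint}. We index stations by their storage arcs. Storage $a$ has
capacity $\overline S_a\ge0$ and starts full, so the admissible
\emph{schedules} form the nonempty polytope
\[
  \mathcal S\define\Big\{(\St_{a,t})\;:\;
  0\le\overline S_a+\sum_{\ell=1}^t\St_{a,\ell}\le\overline S_a
  \ \text{ for all } a,t\Big\}.
\]
With electricity prices $c_{a,t}$, heat prices $\dot c_{a,t}$, and $h(a)$ the
heating parallel to $a$, the coupled problem is
\begin{equation}\label{P}\tag{P}
\begin{aligned}
  \min\quad&\sum_{t=1}^n\sum_{a\in A^C}
    \big(c_{a,t}\,(P_{h(a),t}+P_{a,t})-\dot c_{a,t}\,\Q_{a,t}\big)\\
  \text{s.t.}\quad& x_t\in X_t\ \text{ for all } t,\qquad
    (\St_{a,t})\in\mathcal S,\qquad
    \eqref{eq:station}\ \text{ for all } a,t.
\end{aligned}
\end{equation}
The first stage (D$'$) is \eqref{P} with all storages idle, i.e.,
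$\m_{a,t}=\St_{a,t}=0$. It consists of $n$ independent stationary problems.
The second stage (D$''$) is \eqref{P} with the network states fixed to those
found in the first stage.

\subsection{Proof of Optimality}

\begin{lemma}\label{lem:station}
  Fix a network state with $M>0$. For every prescribed $\St\in\mathbb R$,
  System~\eqref{eq:station} has a solution. Every solution satisfies
  $P_h+P_a=\Ptot$ and $\Q+\St=\Qtot$.
\end{lemma}

\begin{proof}
  For the identities, add the two equations in \eqref{eq:pump}, and subtract
  the two equations in \eqref{eq:mix} and compare with \eqref{eq:heat}.

  For existence, choose $\Delta>0$ so large that
  $\m_a\define-\St/(c_p\Delta)$ satisfies $\m_a<M$ and
  $|\m_a|\le\overline m_a$. Put $\m_h\define M-\m_a>0$ and
  \[
    (\theta_r,\theta_s)\define
    \begin{cases}
      (\Tin,\ \Tin+\Delta)&\text{if }\m_a\ge0,\\
      (T_s-\Delta,\ T_s)&\text{if }\m_a<0.
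    \end{cases}
  \]
  Then \eqref{eq:flow} and the equation for $\St$ hold. Solve \eqref{eq:mix}
  for $T_r$ and $T_h^-$. If $\m_a\ge0$, this gives $T_r=\Tin$, so
  \eqref{eq:inlet} holds. The remaining equations define $P_h$, $P_a$,
  and~$\Q$.
\end{proof}

\begin{theorem}\label{thm:decomp}
  Let Assumption~\ref{ass} hold, and let $x'$ be the network states of an
  optimal solution of \textup{(D$'$)}. Then \textup{(D$''$)} with input $x'$
  has an optimal solution, and each such solution is optimal for \eqref{P}.
  The optimal schedules are exactly the solutions of the linear program
  \begin{equation}\label{LP}\tag{L}
    \min\Big\{\sum_{a,t}\dot c_{a,t}\,\St_{a,t}\;:\;
    (\St_{a,t})\in\mathcal S\Big\}.
  \end{equation}
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:station}, every element of
  $X_1\times\dots\times X_n\times\mathcal S$ extends to a feasible solution of
  \eqref{P}, and every extension has the cost
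  \begin{equation}\label{eq:split}
    \sum_{a,t}\big(c_{a,t}\,\Ptot_{a,t}-\dot c_{a,t}\,\Qtot_{a,t}\big)
    \;+\;\sum_{a,t}\dot c_{a,t}\,\St_{a,t}.
  \end{equation}
  The first sum depends only on the network states, and the second only on the
  schedule. Hence a solution is optimal exactly if it minimizes both. The
  construction in the lemma gives $\m_a=0$ for $\St=0$, so (D$'$) minimizes
  the first sum over all of $X_1\times\dots\times X_n$. Problem (D$''$)
  minimizes the second sum over the nonempty polytope $\mathcal S$.
\end{proof}

\begin{remark}\label{rem:printed}
  The second stage displayed in~\cite{PRSU} lists only part of the constraints
  of (D$''$); for instance, $\m_h\ge0$ is not listed. It does contain the
  constraints of $\mathcal S$ and an equation forcing its objective to equal
  \eqref{eq:split} at $x'$. It is thus a relaxation of (D$''$) with the same
  optimal value and the same optimal schedules.
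\end{remark}

\subsection{Bounds on the Internal Variables}\label{sec:bounds}

Let (P$^\circ$) be \eqref{P} with \eqref{eq:internal} in place of
\eqref{eq:joint}. This is the problem printed in~\cite{PRSU}. The following
example shows that \cite[Corollary~13]{PRSU} fails for it, and that adding
constraints to the second stage does not help.

\begin{example}\label{ex}
  Consider one time step, and one station joined to one consumer by a pair of
  horizontal pipes. In suitable units, let $\tau=0$, $\overline T_h=3$, and
  \[
    c_p=\eta\rho=\underline T=\underline{\Delta p}=\Q^D=1.
  \]
  Both pipes have $k=1$ and $\zeta=\frac12$, and all flow bounds are $10$. The
  prices are $c=1$ and $\dot c=56$, and the storage capacity is $5$.
  Constraints \eqref{eq:pipe}--\eqref{eq:demand} and $T_s\ge0$ give $M>1$ and
  \[
    T_s=\frac{M+1}{M-1},\qquad \Tin=\frac{M-1}{M},\qquad
    -\Qtot=3+\frac2{M-1},\qquad \Ptot\ge M+M^3.
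  \]
  The last inequality is tight when the pressure drop at the consumer is
  minimal. Thus (D$'$) minimizes $M+M^3+56\,(3+\frac2{M-1})$ over
  $2\le M\le10$. This function is strictly convex, and its derivative vanishes
  at $M=3$. There, $\Ptot=30$ and $\Qtot=-4$.

  The second stage of~\cite{PRSU} now chooses $\St=-5$ and hence $\Q=1$, which
  violates \eqref{eq:internal}. Moreover, every feasible solution of
  (P$^\circ$) with $M=3$ costs at least $30$, since $\Q\le0$. But the storage
  can serve the consumer alone, with
  \[
    M=\m_a=2,\quad \m_h=0,\quad T_r=\theta_r=\tfrac12,\quad
    T_s=\theta_s=T_h^-=3,\quad \St=-5,\quad \Q=0.
  \]
  This solution satisfies both \eqref{eq:joint} and \eqref{eq:internal} and
  costs $2+2^3=10$.
\end{example}

In the example, the storage holds more heat than the first stage uses. The
decomposition remains valid under \eqref{eq:internal} if the schedule fits the
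first-stage solution in the following sense.

\begin{corollary}\label{cor:bounds}
  In the setting of Theorem~\ref{thm:decomp}, suppose that an optimal schedule
  of \eqref{LP} satisfies
  \begin{equation}\label{eq:fit}
    \Qtot\le\St\le c_p\,\overline m_a\,(T_s-\tau)
  \end{equation}
  at every station and time step, where $\Qtot$ and $T_s$ are taken from $x'$.
  Then some optimal solution of \textup{(D$''$)} satisfies
  \eqref{eq:internal}. It is optimal for the problem with both
  \eqref{eq:joint} and \eqref{eq:internal}. If deleting \eqref{eq:joint} does
  not lower the optimal value of \textup{(D$'$)}, it is also optimal for
  \textup{(P$^\circ$)}.
\end{corollary}

\begin{proof}
  Apply the construction of Lemma~\ref{lem:station} to $x'$ and this schedule.
  We have $\Q=\Qtot-\St\le0$, and $P_h\ge0$ because $p_s\ge p_r$. It remains
  to bound the temperatures, using $\Tin\ge\tau$ and
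  $\tau\le T_s\le\overline T_h$.

  If $\St>0$, then \eqref{eq:fit} allows the choice $\Delta=T_s-\tau$. This
  gives $\theta_r=\tau$ and $\theta_s=T_h^-=T_s$, and $T_r$ is a weighted mean
  of $\Tin$ and $\tau$. If $\St\le0$, take $\Delta$ large enough that also
  $\theta_s\ge T_s$. Then \eqref{eq:mix} gives $T_h^-\le T_s$, and $\Q\le0$
  gives $T_h^-\ge T_r=\theta_r=\Tin$. So \eqref{eq:internal} holds in both
  cases.

  By Theorem~\ref{thm:decomp}, this solution is optimal for \eqref{P}, and it
  stays optimal when \eqref{eq:internal} is added. Finally, the proof of that
  theorem does not use \eqref{eq:joint}. Under the last hypothesis, the
  solution is therefore optimal for \eqref{P} without \eqref{eq:joint}, which
  is a relaxation of (P$^\circ$).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both results become short once a supply node and its return node are treated
as one unit. The mass balance of a single site yields the equality of supply
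and return flows. The energy balance of a single station separates network
cost from storage cost. Example~\ref{ex} shows that bounds inside a station
can couple the two again. It remains open how to decompose the problem exactly
when \eqref{eq:fit} fails, as it may for large storages.

\end{document}
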